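# Isolation forests with Gaussian split directions: the average heights up to universal constants, in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The average path length of an isolation forest has an explicit expression for data on the real line. We study it in a Hilbert space of finite or infinite dimension, for fully grown trees whose split direction is Gaussian and whose split value is uniform over the projected range. These are the splits of the generalized isolation forest, and of the functional isolation forest with a Gaussian dictionary. We prove that, for every finite data set $\mathcal D$ and every $x\in\mathcal D$, the average height of $x$ lies between two universal multiples of
$$\int_0^\infty w\big(\mathcal D\cap B(x,r)\big)^3\,r^{-4}\,dr,$$
where $w$ is the Gaussian width. The lower bound rests on the fact that a random half-space lowers the squared width of any finite subset of the unit ball by at most a constant on average. Under a density bound and a moment condition on $\mathbb R^d$, we deduce that typical heights are of order $\log n\cdot\min(d,\log n)^{1/2}$. For Gaussian functional data with a polynomially decaying spectrum, they are of order $(\log n)^{3/2}$, and we find the growth exponent for curves of a given lower regularity. The usual anomaly score of such a curve tends to 1 if its deficit in regularity exceeds $1/4$, and to 0 if the deficit is less than $1/4$.

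**Keywords:** Anomaly detection, Isolation forest, Functional data, Gaussian width, Random hyperplanes.

## 1 Introduction

An anomaly detector gives each observation a score that reflects how poorly it fits with the others (see Chandola et al., 2009, for a survey). One of the most widely used is the isolation forest of Liu et al. (2008, 2012). It cuts the data recursively and at random until each point is alone in its cell. The number of cuts needed to isolate a point is its *height*, and the points whose height is small on average over many trees are declared abnormal.

The original cuts are orthogonal to the coordinate axes. Hariri et al. (2021) proposed oblique cuts to remove the resulting artifacts. In the generalized isolation forest of Lesouple et al. (2021), the direction is isotropic and the split value is uniform over the range of the projected data. The functional isolation forest of Staerman et al. (2019) treats curves in the same way, by projecting them on a random element of a dictionary, such as a Brownian path.

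The theory is most complete on the line. There, Pelletier (2024) found the law of the height in an arbitrary finite sample by means of treaps, and deduced that the forest asymptotically detects the support of the distribution. Expressions for the mean also appear in Morales et al. (2022), Zheng et al. (2025) and Szalai and Horvath (2026), and finer one-dimensional asymptotics are given by Jain et al. (2026). In higher dimension, Pelletier (2024) treated full grids and observed that the contrast between interior and exterior points fades as the dimension grows. He left open a multivariate analogue of his formula for general configurations. The underlying question is which geometric feature of the data the height measures.

In this paper we answer that question, up to universal constants, for fully grown trees with Gaussian directions. We prove (Theorem 3) that for every finite subset $\mathcal D$ of a Hilbert space and every $x\in\mathcal D$,
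$$
\mathbb E[h_{\mathcal T}(x)]\asymp\int_0^\infty\left(\frac{w(\mathcal D\cap B(x,r))}{r}\right)^3\frac{dr}{r}.\tag{1}
$$
No assumption is made on the data, and the constants depend neither on the sample size nor on the dimension. For a point outside the sample, the same bounds hold with an additional logarithmic term in the upper bound. The original axis-parallel forest is covered only in dimension one, where the two algorithms coincide.

Several consequences follow. An outlier next to a cluster is isolated in a bounded number of steps when its distance is at least comparable to the Gaussian width of the cluster, which may be far larger than the diameter (Corollary 4). For the uniform distribution on the unit cube of $\mathbb R^d$, among others, the ratio of exterior to typical heights is $O(d^{-3/2})$ in large samples, so the contrast grows with the dimension (Theorem 7). For Gaussian functional data with a polynomially decaying spectrum, the order of the height is governed by the roughness of a curve and not by its amplitude (Theorem 8).

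The upper bound in (1) uses a standard argument from the theory of random hyperplane tessellations (Plan & Vershynin, 2014; Dirksen et al., 2022). It is close in spirit to the analysis of random projection trees by Dasgupta and Freund (2008). The main difficulty is the lower bound. It requires showing that random cuts cannot quickly destroy the width of a finite set, which has no convexity or symmetry. Proposition 1 does this, and it also determines, up to constants, the capacity of a perceptron with an arbitrary finite set of unit weight vectors (Corollary 2).

Section 2 defines the trees, and Section 3 studies a single cut. The main theorem is stated in Section 4. It is applied to finite samples in Section 5 and to random designs in Section 6. Section 7 discusses its limits, Section 8 contains the proofs, and the Appendix lists the Gaussian inequalities that we use.

## 2 Isolation forest with Gaussian directions

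Let $G$ be a centered Gaussian process on the sample space. Identifying a point $y$ with the random variable $G(y)$ embeds the sample space in a Hilbert space $\mathcal H$, with inner product $\langle y,z\rangle=\mathbb E[G(y)G(z)]$. All distances refer to this inner product, and points at distance zero are identified.

Let $\mathcal D\subset\mathcal H$ be a set of $n$ points. A tree $\mathcal T$ is grown from the root cell $\mathcal H$ as follows.

**Algorithm 1.** Recursion on a cell whose set of data points is $S$.

1. If $S$ has one point, the cell is a leaf.
2. Otherwise, draw an independent copy $G$ of the process.
3. Draw $\tau$ uniformly in $[\min_S G,\max_S G]$.
4. Split the cell into $\{G\le\tau\}$ and $\{G>\tau\}$, and apply the recursion to both parts.

With $G(y)=\langle g,y\rangle$ and $g$ standard normal in $\mathbb R^d$, this is the split of Lesouple et al. (2021). With $G(y)=\int_0^1y(t)W(t)\,dt$ and $W$ a Brownian motion, it is that of Staerman et al. (2019) with the Brownian dictionary.

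For $x\in\mathcal H$, let $h_{\mathcal T}(x)$ be the height of the leaf containing $x$, and let
$$\bar H(x;\mathcal D)=\mathbb E[h_{\mathcal T}(x)],$$
where the data are held fixed. This is the limit of the forest average as the number of trees grows. Only finitely many points are involved, so we may always write $G=\langle g,\cdot\rangle$ with $g$ a standard normal vector of their linear span.

For a finite nonempty set $T$, define
$$M_T(g)=\max_{y\in T}\langle g,y\rangle,\qquad R_T(g)=M_T(g)+M_T(-g),\qquad w(T)=\mathbb E[M_T(g)],$$
and set $M_\emptyset=0$ and $w(\emptyset)=0$. The number $w(T)$ is the *Gaussian width* of $T$. The variable $R_T(g)$ is the length of the projected range, and its mean is $2w(T)$.

We write $B(x,r)$ for the closed ball, $\delta(\mathcal D)$ for the smallest distance between two points of $\mathcal D$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c$ and $C$ denote positive constants that may change from line to line, and $A\asymp A'$ means $cA'\le A\le CA'$. Constants are universal unless stated otherwise.

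## 3 The Gaussian width under a random cut

For a finite set $T$ and $s\ge0$, let
$$T(g,s)=\{y\in T:\langle g,y\rangle\le s\},\qquad \ell_T(g,s)=w(T)-w(T(g,s))\ge 0.$$
Thus $\ell_T(g,s)$ is the width lost by keeping the side of the cut that contains the origin.

**Proposition 1.** *Let $T\subset B(0,r)$ be finite, with $w(T)>0$. For every $s\ge0$,*
$$\|\ell_T(g,s)\|_2\le C\,\frac{r^2}{w(T)}\,\exp\Big(-\frac{s^2}{8r^2}\Big).$$

A cut therefore lowers $w(T)^2/r^2$ by at most a constant on average, whatever the structure of $T$. The proof rotates a pair of independent Gaussian vectors, as in the method of Maurey and Pisier (Pisier, 1986), and follows the maximizer along the rotation. Iterating the inequality gives the following result.

**Corollary 2.** *Let $T$ be a finite subset of the unit sphere with $w=w(T)>0$, and let $g_1,g_2,\dots$ be independent standard normal vectors. Let $p_m$ be the probability that some $y\in T$ satisfies $\langle g_i,y\rangle\le0$ for all $i\le m$. Then*
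$$p_m\ge1-\frac{C}{w^2}\quad\text{if } m\le cw^2,\qquad\qquad p_m\le e^{-m/(16\pi)}\quad\text{if } m\ge32\pi w^2.$$

The second bound is of a classical type (Gordon, 1988). Results of the first type are known for the whole sphere (Cover, 1965), for convex cones (Amelunxen et al., 2014) and for the discrete cube (Kim & Roche, 1998; Talagrand, 1999). We are not aware of an earlier statement for arbitrary sets.

## 4 The isolation forest average heights

For $x\in\mathcal H$, define
$$I(x;\mathcal D)=\int_0^\infty w\big(\mathcal D\cap B(x,r)\big)^3\,\frac{dr}{r^4}.$$

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds for every finite set $\mathcal D$ of at least two points in a Hilbert space $\mathcal H$, and for a tree grown by Algorithm 1.*

*(i) For every $x\in\mathcal D$,*
$$c\,I(x;\mathcal D)\le\bar H(x;\mathcal D)\le C\,I(x;\mathcal D).$$

*(ii) For every $x\notin\mathcal D$,*
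$$c\,I(x;\mathcal D)\le\bar H(x;\mathcal D)\le C\,I(x;\mathcal D)+C\log\Big(2+\frac{w(\mathcal D)}{\delta(\mathcal D)}\Big).$$

*(iii) For every $x\in\mathcal H$ and $t>0$, we have $\mathbb P(h_{\mathcal T}(x)\le t)\le Ct/I(x;\mathcal D)$.*

By (i), (iii) and Markov's inequality, the height of a data point in a single tree lies between $\varepsilon I$ and $I/\varepsilon$ with probability at least $1-C\varepsilon$.

The exponent 3 can be understood as follows. Suppose that the cell of $x$ has radius $r$ and width $Wr$. About $W^2$ cuts with a split value within $r$ of $G(x)$ are needed to halve the radius. The projected range has length about $Wr$, so only one cut in $W$ is of this kind.

To compare with the line, let $r_j$ be the distance from $x$ to its $j$th nearest data point, and let $w_j$ be the width of the $j$ nearest points. Then
$$I(x;\mathcal D)=\frac13\sum_{j=2}^n\frac{w_j^3-w_{j-1}^3}{r_j^3}.$$
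If $x$ is the smallest point of a sample on the line, then $w_j=r_j/\sqrt{2\pi}$, and $I$ is a multiple of $\sum_j(1-(r_{j-1}/r_j)^3)$. The exact mean height is $\sum_j(1-r_{j-1}/r_j)$ (Pelletier, 2024, Theorem 5), and these two sums agree within a factor of 3.

The logarithm in (ii) cannot be dropped. For $n$ equally spaced points on a line, $I(x;\mathcal D)\to0$ as $x$ moves away along that line. The height of $x$ remains that of an endpoint, whose mean is of order $\log n$.

## 5 Anomaly detection over a finite sample

### 5.1 One outlier and a cluster

**Corollary 4.** *Let $\mathcal D$ be finite and nonempty, and let $x$ be at distance $\rho>0$ from $\mathcal D$. Then*
$$\bar H(x;\mathcal D\cup\{x\})\asymp1+I(x;\mathcal D).$$
*In particular, $\bar H(x;\mathcal D\cup\{x\})\le C(1+w(\mathcal D)^3/\rho^3)$, and this is the exact order when $\mathcal D\subset B(x,2\rho)$.*

On the line, an outlier at distance 1 from a cluster of diameter $\varepsilon\le 1$ has mean height at most $1+\varepsilon$ (Pelletier, 2024, Section 5.1). If the cluster is instead a regular simplex with $n$ vertices and edge $\varepsilon$, the mean height is of order $1+\varepsilon^3(\log n)^{3/2}$. It is unbounded in $n$, however tight the cluster is.

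### 5.2 Masking and stability

**Corollary 5.** *(i) If $A$ and $A'$ are finite sets that both contain $x$, then*
$$\bar H(x;A\cup A')\asymp\bar H(x;A)+\bar H(x;A').$$

*(ii) Let $F$ map $\mathcal D$ into a Hilbert space, with $\|y-z\|\le\|F(y)-F(z)\|\le b\|y-z\|$ for all $y,z\in\mathcal D$. Then, for every $x\in\mathcal D$,*
$$cb^{-3}\bar H(x;\mathcal D)\le\bar H(F(x);F(\mathcal D))\le Cb^3\bar H(x;\mathcal D).$$

In (i), take for $A$ the normal data together with one anomaly $x$, and for $A'$ the set of all anomalies. Masking is then additive up to constants: the height of $x$ is comparable to its height as the only anomaly, plus its height in a forest grown on the anomalies alone.

### 5.3 The bulk of the sample

**Proposition 6.** *Let $\mathcal D$ have $n\ge2$ points and affine dimension at most $d$, and let $\Lambda=\log(2\operatorname{diam}(\mathcal D)/\delta(\mathcal D))$. Then*
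$$\bar H(x;\mathcal D)\le C\Lambda\min(d,\log n)^{3/2}\quad\text{for every }x\in\mathcal H,$$
*and*
$$\bar H(x;\mathcal D)\ge c\,\Lambda^{-1/2}(\log n)^{3/2}\quad\text{for all but at most }\sqrt n\text{ points }x\in\mathcal D.$$

## 6 Asymptotic analysis

Let $X_1,X_2,\dots$ be independent copies of a random point $X$, and let $\mathcal D_n=\{X_1,\dots,X_n\}$. We write $\bar H_n(x)=\bar H(x;\mathcal D_n)$.

### 6.1 Random design in arbitrary dimension

**Theorem 7.** *Let $\kappa\ge1$, $d\ge1$ and $n\ge2$. Assume that $X$ has a density on $\mathbb R^d$ bounded by $\kappa^d$, and that $\mathbb E\|X\|^d\le(\kappa\sqrt d)^d$. The following statements hold together with probability at least $1-2/n$. The constants depend only on $\kappa$, and on $A$ in (iii).*

*(i) For all but at most $\sqrt n$ sample points $x$,*
$$\bar H_n(x)\asymp\log n\cdot\min(d,\log n)^{1/2}.$$
*The upper bound holds for every $x\in\mathbb R^d$.*

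*(ii) Assume that $\|X\|\le\kappa\sqrt d$ almost surely and that $\log n\ge d$. For every $\eta\in(0,1]$ and every $x$ at distance at least $\eta\sqrt d$ from the support of $X$,*
$$\bar H_n(x)\le C\Big(d^{3/2}\log\frac2\eta+\frac{\log n}{d}\Big).$$

*(iii) Assume that $\|X\|\le\kappa\sqrt d$ almost surely and that $\log n\le Ad$. Then $\bar H_n(x)\asymp(\log n)^{3/2}$ for every $x$ with $\|x\|\le A\sqrt d$.*

The assumptions on $X$ all hold with $\kappa=1$ for the uniform distribution on $[0,1]^d$. Those of (i) hold for the standard normal distribution with a universal $\kappa$.

In the setting of (ii), the ratio of an exterior height to a typical height is at most
$$C\Big(\frac{d\log(2/\eta)}{\log n}+d^{-3/2}\Big).$$
No regularity of the boundary is needed. For axis-parallel cuts on a grid, the limiting ratio can be as large as $1-1/(2d)$ (Pelletier, 2024, Theorem 10). Statement (iii) shows that the gain requires a large sample: the orders do not separate while $\log n=O(d)$.

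### 6.2 Functional data

Let $(e_j)_{j\ge1}$ be an orthonormal sequence in $\mathcal H$, not necessarily complete. Assume that
$$X=\sum_{j\ge1}\sigma_j\xi_je_j,\qquad\kappa^{-1}j^{-\alpha-1/2}\le\sigma_j\le\kappa j^{-\alpha-1/2},\tag{2}$$
where $\alpha>0$, $\kappa\ge1$, and the $\xi_j$ are independent standard normal variables. We measure the regularity of $x\in\mathcal H$ by the decay of
$$b_k(x)=\operatorname{dist}\big(x,\operatorname{span}(e_1,\dots,e_k)\big).$$
By the law of large numbers on dyadic blocks, $b_k(X)=O(k^{-\alpha})$ almost surely. For a point outside the support of $X$, the sequence $b_k(x)$ has a positive limit.

**Theorem 8.** *Assume (2). Almost surely, the following holds for all $x\in\mathcal H$ as $n\to\infty$, with constants that may depend on $x$, $\alpha$ and $\kappa$.*

*(i) We have $\bar H_n(x)=O((\log n)^{3/2})$. Moreover, $\bar H_n(x)\asymp(\log n)^{3/2}$ if and only if $b_k(x)=O(k^{-\alpha})$.*

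*(ii) If $b_k(x)\asymp k^{-\beta}$ for some $0\le\beta<\alpha$, then*
$$\bar H_n(x)\asymp(\log n)^{\frac{3}{2+4(\alpha-\beta)}}.$$

*Both statements also hold for $\bar H(x;\mathcal D_n\cup\{x\})$.*

Liu et al. (2008) define the anomaly score as $s_n(x)=2^{-\bar H_n(x)/c(n)}$, with a normalization $c(n)\sim2\log n$. The exponent in (ii) is less than 1 exactly when $\alpha-\beta>1/4$. This gives a threshold that does not involve the unspecified constants.

**Corollary 9.** *Assume (2). Almost surely, $s_n(x)\to0$ for every $x$ with $b_k(x)=O(k^{-\alpha})$, and for every $x$ with $b_k(x)\asymp k^{-\beta}$, $0\le\beta<\alpha$,*
$$s_n(x)\to\begin{cases}1&\text{if }\alpha-\beta>1/4,\\0&\text{if }\alpha-\beta<1/4.\end{cases}$$

**Brownian curves.** Suppose that both the data and the dictionary are Brownian motions on $[0,1]$. Let $\lambda_j=(\pi(j-1/2))^{-2}$, and let $\hat x_j$ be the coefficients of a curve $x$ in the basis $\sqrt2\sin((j-1/2)\pi t)$ of $L^2[0,1]$. Then $\|x\|^2=\sum_j\lambda_j\hat x_j^2$ and $\sigma_j=\lambda_j$, so that $\alpha=3/2$.

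A curve with $|\hat x_j|\asymp j^{-s-1/2}$, where $0<s<1/2$, has $\beta=s+1$. Its height is of order $(\log n)^{3/(4-4s)}$. At any fixed score threshold in $(0,1)$, it is eventually flagged if $s<1/4$ and eventually missed if $s>1/4$. A fixed curve of bounded variation has $\hat x_j=O(1/j)$, so it is eventually missed, whatever the size of its jumps or of its amplitude.

## 7 Discussion

**Normalization and height limit.** For Gaussian directions, Theorems 7 and 8 show that $2\log n$ has the right order as a normalization only in bounded dimension. By Theorem 3(iii), a typical curve under (2) also reaches the customary height limit $\log_2n$ with probability tending to one. Implementations then add a correction based on the size of the leaf, which we have not analyzed. When trees are grown on subsamples, Theorem 3 applies conditionally on each subsample.

**Constants.** Theorem 3 orders two data points only when their integrals differ by a large enough factor, and we have not optimized that factor. In the setting of Theorem 8(i), it remains open whether $\bar H_n(x)/(\log n)^{3/2}$ converges for a typical curve, and how the limit would respond to a change of volatility.

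**Other split rules.** The proof of Proposition 1 uses the rotation invariance of a pair of Gaussian vectors, so it does not apply to axis-parallel cuts. The exponent 3 also depends on the split value being uniform over the projected range. The intercept rule of Hariri et al. (2021) is different and is not covered.

## 8 Proofs

The facts (G1)–(G4) are stated in the Appendix.

### 8.1 A single cut

#### 8.1.1 Proof of Proposition 1

By scaling, take $r=1$, and write $w=w(T)$. Let $g'$ be an independent copy of $g$, and set
$$Z=M_T(g')-M_{T(g,s)}(g').$$
Then $\ell_T(g,s)=\mathbb E[Z\mid g]$, so it suffices to bound $\|Z\|_2$.

Let $J=\lfloor w\rfloor$. For $0\le j\le J$, put $\lambda_j=j/w\in[0,1]$ and
$$\gamma_j=\frac{g'-\lambda_jg}{\sqrt{1+\lambda_j^2}},\qquad\gamma_j'=\frac{\lambda_jg'+g}{\sqrt{1+\lambda_j^2}}.$$
For each $j$, these are independent standard normal vectors. Let $y_j$ maximize $\langle\gamma_j,y\rangle$ over $T$, and set
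$$M_j=\langle\gamma_j,y_j\rangle,\qquad \zeta_j=\langle\gamma_j',y_j\rangle.$$
Given $\gamma_j$, the variable $\zeta_j$ is centered normal with variance at most 1. The variable $M_j$ is a 1-Lipschitz function of $\gamma_j$ with mean $w$. Inverting the rotation gives
$$\langle g,y_j\rangle=\frac{\zeta_j-\lambda_jM_j}{\sqrt{1+\lambda_j^2}}.\tag{3}$$
Let $F_j$ be the event $\{\langle g,y_j\rangle>0\}$. By (3), (G1) and $j\le w$,
$$\mathbb P(F_j)\le\mathbb P(\zeta_j>j/2)+\mathbb P(M_j<w/2)\le2e^{-j^2/8}.\tag{4}$$

Next we check that $y_j$ is almost optimal in the direction $g'=\gamma_0$. Since $\langle\gamma_j,y_j\rangle\ge\langle\gamma_j,y_0\rangle$, (3) gives
$$M_T(g')-\langle g',y_j\rangle\le\lambda_j\langle g,y_0-y_j\rangle\le\lambda_j\big(|\zeta_0|+|\zeta_j|+\lambda_j|M_j|\big)=:V_j.$$
As $\|M_j\|_8\le w+C$, we have $\|V_j\|_8\le Cj^2/w$.

If $F_j$ fails, then $y_j\in T(g,s)$, and so $0\le Z\le V_j$. We apply this to the first index at which $F_j$ fails, if there is one. Since $V_0=0$,
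$$|Z|\le\sum_{j=1}^JV_j\mathbf 1_{F_{j-1}}+2\max_{y\in T}|\langle g',y\rangle|\,\mathbf 1_{F_J}.$$
The maximum has $L^8$ norm at most $C(1+w)$. Hölder's inequality and (4) yield
$$\|Z\|_4\le\frac Cw\sum_{j\ge1}j^2e^{-(j-1)^2/64}+C(1+w)e^{-\lfloor w\rfloor^2/64}\le\frac Cw.$$
Finally, $Z=0$ unless $\zeta_0=\langle g,y_0\rangle>s$. Hence
$$\|Z\|_2\le\|Z\|_4\,\mathbb P(\zeta_0>s)^{1/4}\le\frac Cw\,e^{-s^2/8}.\qquad\square$$

#### 8.1.2 Proof of Corollary 2

Let $T_i$ be the set of points that satisfy the first $i$ constraints, and let $\Delta_i=w(T_{i-1})^2-w(T_i)^2\ge 0$. By Proposition 1 with $s=0$, the second moment of $\Delta_i$ given the past is at most $C_1^2$, for a universal $C_1$. Its conditional mean is therefore at most $C_1$.

Let $m\le w^2/(2C_1)$. If $T_m$ is empty, then $\sum_{i\le m}\Delta_i=w^2$, so the martingale obtained by centering the $\Delta_i$ is at least $w^2/2$ at time $m$. By Chebyshev's inequality, this has probability at most $4mC_1^2/w^4\le2C_1/w^2$.

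For the second bound, let
$$\Gamma=\max_{y\in T}\sum_{i\le m}\big((2\pi)^{-1/2}-\langle g_i,y\rangle_+\big).$$
If $T_m$ is nonempty, then $\Gamma\ge m/\sqrt{2\pi}$. For $m\ge32\pi w^2$, (G4) gives $\mathbb E\Gamma\le2\sqrt m\,w\le m/(2\sqrt{2\pi})$. As $\Gamma$ is a $\sqrt m$-Lipschitz function of $(g_1,\dots,g_m)$, (G1) concludes the proof. $\square$

### 8.2 Proof of Theorem 3

By translation, take $x=0$. Write $w_r=w(\mathcal D\cap B(0,r))$, $I=I(0;\mathcal D)$ and $h=h_{\mathcal T}(0)$.

Let $\mathcal D=S_0\supset S_1\supset\dots\supset S_h$ be the sets of data points in the successive cells of the origin. They form a Markov chain, which stops at a singleton after at most $n-1$ steps. From the state $S$, the next state $S'$ is almost surely $S(g,\tau)$ if $\tau\ge0$, and $S(-g,-\tau)$ if $\tau<0$.

#### 8.2.1 The lower bounds and statement (iii)

**Lemma 10.** *Let $S$ have at least two points, and let $T\subset S\cap B(0,r)$. Then*
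$$\mathbb E\big[w(T)^3-w(T\cap S')^3\big]\le Cr^3\Big(\frac{w(T)}{w(S)}\Big)^{1/4}.$$

*Proof.* Take $r=1$, and assume that $w=w(T)>0$. Let
$$Y(g)=\int_0^\infty\big(\ell_T(g,s)+\ell_T(-g,s)\big)\,ds.$$
By Proposition 1 and Minkowski's inequality, $\|Y\|_2\le C/w$. Given $g$, the split value has density at most $1/R_S(g)$, so
$$\mathbb E[w-w(T\cap S')\mid g]\le\min(Y/R_S,\;w).\tag{5}$$

Let $\mathcal A=\{R_T\ge w\}$. The function $R_T$ is 2-Lipschitz with mean $2w$, so $\mathbb P(\mathcal A^c)\le e^{-w^2/8}$.

On $\mathcal A$ we have $R_S\ge w$, and the right side of (5) is at most $w^{-3/4}YR_S^{-1/4}$. By the Cauchy–Schwarz inequality and Lemma 14, the expectation of this quantity is at most $Cw^{-7/4}w(S)^{-1/4}$.

On $\mathcal A^c$ we bound the right side of (5) by $w^{3/4}(Y/R_S)^{1/4}$. By Hölder's inequality with exponents $8$, $2$ and $8/3$, its contribution is at most
$$w^{3/4}\,\|Y\|_2^{1/4}\,\big(\mathbb E R_S^{-1/2}\big)^{1/2}\,\mathbb P(\mathcal A^c)^{3/8}\le Cw^{1/2}e^{-3w^2/64}\,w(S)^{-1/4}\le Cw^{-7/4}w(S)^{-1/4}.$$

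The lemma follows, since $w^3-v^3\le3w^2(w-v)$ for $0\le v\le w$. $\square$

We now select the radii at which the width doubles. Put $u_0=0$ and, for as long as the minimum exists,
$$r_{k+1}=\min\{r:w_r>2u_k\},\qquad u_{k+1}=w_{r_{k+1}}.$$
We have $w_r=0$ for $r<r_1$. We also have $w_r\le2u_k$ on $[r_k,r_{k+1})$, where the last interval extends to infinity. Hence $I\le\frac83\sum_k(u_k/r_k)^3$.

Let $T_k=\mathcal D\cap B(0,r_k)$, and define the potential
$$\Phi(S)=\sum_{k\ge1}r_k^{-3}\Big(w(T_k\cap S)^3-\frac{u_k^3}{8}\Big)_+.$$
It is nonincreasing along the chain and vanishes on singletons. Moreover,
$$\Phi(\mathcal D)=\frac78\sum_k(u_k/r_k)^3\ge\frac{21}{64}I.$$

The $k$th term of $\Phi(S)$ is zero unless $u_k<2w(S)$. Apply Lemma 10 to each set $T_k\cap S$, whose width is at most $u_k$. Since $u_{k+1}>2u_k$,
$$\mathbb E[\Phi(S)-\Phi(S')]\le C\sum_{k:\,u_k<2w(S)}\Big(\frac{u_k}{w(S)}\Big)^{1/4}\le C.$$
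Summing along the chain, we obtain for every integer $t\ge0$
$$\Phi(\mathcal D)\,\mathbb P(h\le t)\le\mathbb E[\Phi(\mathcal D)-\Phi(S_{t\wedge h})]\le C\,\mathbb E[t\wedge h].$$
This proves (iii). Taking $t=n$ proves the lower bounds in (i) and (ii).

#### 8.2.2 The upper bounds

Let $a=\mathbb P(\xi\ge4)$, where $\xi$ is standard normal. Let $q(S)$ be the probability that $0$ lies outside the projected range $[-M_S(-g),M_S(g)]$. We call $S$ *surrounding* if it has at least two points and $q(S)\le a/8$.

Let $\sigma$ be the first time at which $S_t$ is not surrounding. Since $q$ can only increase along the chain, no later state is surrounding. If $0\in\mathcal D$, then $q(S_t)=0$ throughout, and $\sigma=h$.

**Lemma 11.** *Start the chain at a surrounding set $S$, and let $\rho=\max_{y\in S}\|y\|$. Let $N$ be the first time at which the state is not surrounding or is contained in $B(0,\rho/2)$. Then $\mathbb EN\le C(w(S)/\rho)^3$.*

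*Proof.* Take $\rho=1$ and write $u=w(S)$. Let $y\in S$ have norm 1. Whenever $0$ is in the projected range, $R_S(g)\ge|\langle g,y\rangle|$. Thus $2u\ge\sqrt{2/\pi}-\sqrt{a/8}$, and in particular $u\ge1/4$. Set
$$p=\frac{a}{16u}<1,\qquad m=\big\lceil(40u/a)^2\big\rceil.$$

We drive the chain by an infinite sequence of independent pairs $(g_t,U_t)$, where $U_t$ is uniform on $[0,1]$ and independent of $g_t$. If the projected range at step $t$ is $[v,v+R]$, we take as split value the point of $[v,v+R)$ that is congruent to $U_tR$ modulo $R$. It has the required uniform law.

Call step $t$ *marked* if $U_t\le p$. Call it *bad* if $t\le N$ and either $R_S(g_t)>1/p$, or $0$ is outside the projected range of $S_{t-1}$. If $t\le N$ is marked and not bad, then
$$\langle g_t,y\rangle\le1\quad\text{for all }y\in S_t.\tag{6}$$
Indeed, either this already holds on $S_{t-1}$, or $[0,1]\subset[v,v+R)$. In the second case the split value is $U_tR$, which lies in $[0,1]$ because $R\le R_S(g_t)\le 1/p$.

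Let $t_1<t_2<\cdots$ be the marked steps, and set $t_0=0$. The vectors $g_{t_i}$ are independent and standard normal, and $\mathbb Et_m=m/p$. Each $g_{t_i}$ is independent of the chain before step $t_i$. By Markov's inequality and the definition of a surrounding set, $t_i$ is bad with probability at most $2up+a/8=a/4$. The number $N_{\rm bad}$ of bad steps among $t_1,\dots,t_m$ therefore has mean at most $am/4$.

Let $\varphi(z)=\min((z-1)_+,1)$, and define
$$\Gamma=\max_{y\in S\cup\{0\}}\sum_{i=1}^m\big(\mathbb E\varphi(\langle g,y\rangle)-\varphi(\langle g_{t_i},y\rangle)\big)\ge0.$$
By (G4) and (G2), $\mathbb E\Gamma\le2\sqrt m\,(u+1)\le10u\sqrt m\le am/4$.

Suppose that $N>t_m$. Then $S_{t_m}$ contains a point $y$ with $\|y\|>1/2$, for which $\mathbb E\varphi(\langle g,y\rangle)\ge a$. By (6), $\sum_{i\le m}\varphi(\langle g_{t_i},y\rangle)\le N_{\rm bad}$. Thus $\Gamma+N_{\rm bad}\ge am$, and Markov's inequality gives $\mathbb P(N>t_m)\le1/2$.

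All later states are subsets of $S$, so the same argument applies, conditionally on the past, to each further block of $m$ marked steps. Consequently,
$$\mathbb EN\le\frac mp\sum_{j\ge0}\mathbb P(N>t_{jm})\le\frac{2m}p\le Cu^3.\qquad\square$$

Divide the time before $\sigma$ into epochs by applying Lemma 11 repeatedly. An epoch that starts with radius $\rho$ has conditional mean length at most
$$C\Big(\frac{w_\rho}{\rho}\Big)^3\le C\int_\rho^{2\rho}w_r^3\,\frac{dr}{r^4}.$$
The starting radius at least halves from one epoch to the next, so the intervals $(\rho,2\rho)$ are disjoint. Hence $\mathbb E\sigma\le CI$, which completes the proof of (i).

For (ii), it remains to bound the time after $\sigma$. We use the fact that the near-maximizers of a Gaussian field form a set of small width, an idea found in Ding et al. (2015).

**Lemma 12.** *If $S$ has at least two points and $q(S)>a/8$, then $\mathbb P(w(S')\le w(S)/2)\ge c$.*

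*Proof.* Let $u=w(S)$. For $\varepsilon\in(0,1)$, let $S^*(g)=\{y\in S:\langle g,y\rangle\ge M_S(g)-\varepsilon u\}$. For $\lambda>0$ and an independent copy $g'$ of $g$,
$$M_S(g+\lambda g')\ge M_S(g)-\varepsilon u+\lambda M_{S^*(g)}(g').$$
The left side has mean $u\sqrt{1+\lambda^2}\le u(1+\lambda^2/2)$. Taking $\lambda=\sqrt{2\varepsilon}$ gives $\mathbb Ew(S^*(g))\le u\sqrt{2\varepsilon}$.

Choose $\varepsilon$ so that $4\sqrt{2\varepsilon}=a/32$. By Markov's inequality, the following three properties hold together with probability at least $a/8-a/32-a/32=a/16$:

- $0$ lies outside the projected range;
- $R_S(g)\le64u/a$;
- both $S^*(g)$ and $S^*(-g)$ have width at most $u/2$.

Given such a $g$, the split value falls within $\varepsilon u$ of the end of the range nearest to $0$ with probability at least $\varepsilon a/64$. In that case $S'$ is contained in $S^*(g)$ or in $S^*(-g)$. $\square$

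A subset of $\mathcal D$ with at least two points has width at least $\delta(\mathcal D)/\sqrt{2\pi}$. The width can therefore be halved at most $1+\log_2(\sqrt{2\pi}\,w(\mathcal D)/\delta(\mathcal D))$ times. By Lemma 12, the expected number of halvings is at least $c\,\mathbb E[h-\sigma]$. This proves (ii). $\square$

### 8.3 Finite samples

#### 8.3.1 Proof of Corollary 4

For $r<\rho$, the ball $B(x,r)$ contains no point of $\mathcal D$. For $r\ge\rho$, the set $(\mathcal D\cup\{x\})\cap B(x,r)$ contains $x$ and its nearest neighbor. By (G2), its width lies between
$$\max\big(w(\mathcal D\cap B(x,r)),\ \rho/\sqrt{2\pi}\big)\qquad\text{and}\qquad w(\mathcal D\cap B(x,r))+\rho.$$
Integrating gives $I(x;\mathcal D\cup\{x\})\asymp1+I(x;\mathcal D)$, and Theorem 3(i) applies. Finally, $I(x;\mathcal D)\le w(\mathcal D)^3/(3\rho^3)$, and $I(x;\mathcal D)\ge w(\mathcal D)^3/(24\rho^3)$ when $\mathcal D\subset B(x,2\rho)$. $\square$

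#### 8.3.2 Proof of Corollary 5

Both $\bar H$ and $I$ vanish for a singleton, so by Theorem 3(i) it suffices to prove the statements for $I$.

For (i), the sets $A\cap B(x,r)$ and $A'\cap B(x,r)$ share the point $x$. By (G2), the width of their union lies between the larger of their widths and the sum of their widths.

For (ii), let $w_r$ and $w_r'$ be the widths of $\mathcal D\cap B(x,r)$ and $F(\mathcal D)\cap B(F(x),r)$. By (G3), $w_r'\le bw_r$ and $w_r\le w'_{br}$. Each of the two integrals is thus at most $b^3$ times the other. $\square$

#### 8.3.3 Proof of Proposition 6

Write $\Delta=\operatorname{diam}(\mathcal D)$, $\delta=\delta(\mathcal D)$ and $d_n=\min(d,\log n)$. For any $x$, the width of $\mathcal D\cap B(x,r)$ vanishes for $r<\delta/2$, and is at most $\min(r,\Delta)\sqrt{2d_n}$ by (G2). Hence
$$I(x;\mathcal D)\le(2d_n)^{3/2}(\Lambda+1/3).$$
Both $\Lambda$ and $d_n$ are at least $\log2$, so the logarithm in Theorem 3(ii) is also at most $C\Lambda d_n^{3/2}$. This proves the upper bound.

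For the lower bound, let $\varepsilon_k=2^{-k}\Delta$, and let $K\le\Lambda/\log2$ be the first index with $\varepsilon_K<\delta$. Let $\mathcal N_k$ be a maximal subset of $\mathcal D$ with pairwise distances greater than $\varepsilon_k$. Then $\mathcal N_0$ is a singleton and $\mathcal N_K=\mathcal D$. Give each point of $\mathcal N_k$ a parent in $\mathcal N_{k-1}$ at distance at most $\varepsilon_{k-1}$.

For $x\in\mathcal D$, let $n_k(x)$ be the number of children of its ancestor in $\mathcal N_{k-1}$. A walk from the root that picks a uniform child at each level ends at $x$ with probability $\prod_{k=1}^Kn_k(x)^{-1}$. These probabilities sum to at most 1, so all but at most $\sqrt n$ points satisfy
$$\sum_{k=1}^K\log n_k(x)\ge\tfrac12\log n.$$
The children counted by $n_k(x)$ are $\varepsilon_k$-separated and lie in $B(x,6\varepsilon_k)$. By (G3),
$$w(\mathcal D\cap B(x,6\varepsilon_k))\ge c\,\varepsilon_k\sqrt{\log n_k(x)}.$$
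Integrating over the disjoint intervals $(6\varepsilon_k,12\varepsilon_k)$ and using Hölder's inequality, we obtain for these points
$$I(x;\mathcal D)\ge c\sum_{k=1}^K(\log n_k(x))^{3/2}\ge cK^{-1/2}(\log n)^{3/2}.\qquad\square$$

### 8.4 Random designs

In this section $L=\log n$.

#### 8.4.1 Proof of Theorem 7

A ball of radius $r$ in $\mathbb R^d$ has volume at most $(5r/\sqrt d)^d$. By the density bound, Markov's inequality and a union bound, with probability at least $1-2/n$,
$$\delta(\mathcal D_n)\ge\frac{\sqrt d}{5\kappa}\,n^{-3/d}\qquad\text{and}\qquad\max_{i\le n}\|X_i\|\le\kappa\sqrt d\,n^{2/d}.\tag{7}$$
We work on this event.

For (i), (7) gives $\Lambda\le C(1+L/d)\le CL/\min(d,L)$. Both bounds then follow from Proposition 6.

For (ii), the width of $\mathcal D_n\cap B(x,r)$ vanishes for $r<\eta\sqrt d$, and is at most $\min(r,\kappa\sqrt d)\sqrt d$. Hence $I(x;\mathcal D_n)\le Cd^{3/2}\log(2/\eta)$. By (7), the logarithm in Theorem 3(ii) is at most $C(\log(2d)+L/d)$.

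For (iii), (7) and (G3) give $w(\mathcal D_n)\ge c\sqrt{dL}$. Since $\mathcal D_n\subset B(x,(A+\kappa)\sqrt d)$, we get $I(x;\mathcal D_n)\ge cL^{3/2}$. The upper bound is that of (i). $\square$

#### 8.4.2 Proof of Theorem 8

Constants may now depend on $\alpha$ and $\kappa$. Let $E_k=\operatorname{span}(e_1,\dots,e_k)$, let $P_k$ be the orthogonal projection onto $E_k$, and let $Q_k=\mathrm{Id}-P_k$. Thus $b_k(x)=\|Q_kx\|$. Set
$$\rho_k=\sqrt L\,k^{-\alpha-1/2},\qquad\|v\|_*^2=\sum_{j\le k}\frac{\langle v,e_j\rangle^2}{\sigma_j^2}\quad\text{for }v\in E_k.$$

**Lemma 13.** *There is a constant $K\ge 1$ such that, almost surely, for all large $n$ and all integers $1\le k\le L$:*

*(a) $\max_{i\le n}\|Q_kX_i\|\le K\rho_k$;*

*(b) $w(Q_k\mathcal D_n)\le K\sqrt k\,\rho_k$ and $w(\mathcal D_n)\le K\sqrt L$;*

*(c) $\delta(\mathcal D_n)\ge L^{-\alpha}/K$;*

*(d) every $v\in E_k$ with $\|v\|_*^2\le L/2$ is within distance $KL^{-\alpha}$ of $\mathcal D_n$.*

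*Proof.* By the Borel–Cantelli lemma, it suffices to show that the failure probabilities are summable in $n$. Let $s_k^2=\sum_{j>k}\sigma_j^2$, so that $s_0\le C$ and $s_k\le Ck^{-\alpha}$ for $k\ge1$.

(a) The variable $\|Q_kX\|$ has mean at most $s_k\le C\rho_k$, and it is a $\kappa k^{-\alpha-1/2}$-Lipschitz function of $(\xi_j)$. By (G1), it exceeds $s_k+3\kappa\rho_k$ with probability at most $n^{-4}$. Take a union bound over $i$ and $k$.

(b) Write $G(y)=\sum_jg_j\langle y,e_j\rangle$ on the closed span of the $e_j$. Given $(g_j)$, the variable $G(Q_kX_i)$ is centered normal with variance $\sum_{j>k}\sigma_j^2g_j^2$. For $L\ge2$, Minkowski's inequality and $\|\xi\|_L\le\sqrt L$ give
$$\|w(Q_k\mathcal D_n)\|_L\le n^{1/L}\sqrt L\,s_k=e\sqrt L\,s_k.$$
Thus $w(Q_k\mathcal D_n)\le e^4\sqrt L\,s_k$ except with probability $n^{-3}$. Apply this for $0\le k\le L$.

(c) Let $m=\lceil L\rceil$. For $i\ne j$, we have $\|X_i-X_j\|\ge\kappa^{-1}m^{-\alpha-1/2}\|Z\|$, where $Z$ is standard normal in $\mathbb R^m$. Bounding the normal density gives $\mathbb P(\|Z\|\le\varepsilon\sqrt m)\le(\varepsilon\sqrt e)^m$, which is at most $n^{-4}$ for $\varepsilon=e^{-9/2}$. Take a union bound over pairs.

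(d) For $m\ge1$, consider the event that $|\xi_j|\le(j/m)^{\alpha+1/2}$ for all $j\le m$ and that $\|Q_mX\|\le2s_m$. Since $m!\ge(m/e)^m$, it has probability at least $e^{-Cm}$. It implies $\|X\|\le Cm^{-\alpha}$. Taking $m=\lfloor cL\rfloor$ gives $\mathbb P(\|X\|\le CL^{-\alpha})\ge n^{-1/4}$.

A shift of the first $k$ coordinates, together with the symmetry of the ball and Jensen's inequality, gives the Cameron–Martin bound
$$\mathbb P(\|X-v\|\le r)\ge e^{-\|v\|_*^2/2}\,\mathbb P(\|X\|\le r).$$
For each admissible $v$, the sample therefore misses $B(v,CL^{-\alpha})$ with probability at most $e^{-\sqrt n}$. The admissible points lie in a ball of radius $\kappa\sqrt L$ of $E_{\lfloor L\rfloor}$, so they have an $L^{-\alpha}$-net with at most $e^{CL\log L}$ points. A union bound over this net concludes the proof. $\square$

From now on the argument is deterministic. Assume (a)–(d), fix $x\in\mathcal H$, and write $w_r=w(\mathcal D_n\cap B(x,r))$ and $I=I(x;\mathcal D_n)$. By (b) and (c), the logarithm in Theorem 3(ii) is $O(\log L)$. By Theorem 3 and Corollary 4, it suffices to prove the statements with $I$ in place of $\bar H_n(x)$.

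**Upper bounds.** For $1\le j\le L$ and $r\ge\rho_j$, decompose each point along $P_j$ and $Q_j$. By (G2) and (b),
$$w_r\le r\sqrt j+w(Q_j\mathcal D_n)\le(1+K)\,r\sqrt j.$$
For $j\ge 2$, we have $\log(\rho_{j-1}/\rho_j)\le C/j$, so the interval $[\rho_j,\rho_{j-1}]$ contributes at most $C\sqrt j$ to $I$. The interval $[\rho_1,\infty)$ contributes at most $C$, by (b). Hence
$$\int_{\rho_k}^\infty w_r^3\,\frac{dr}{r^4}\le Ck^{3/2}\qquad\text{for }1\le k\le L.\tag{8}$$

Take $k=\lfloor L\rfloor$, so that $\rho_k\le CL^{-\alpha}$. By (c), $w_r=0$ for $r<L^{-\alpha}/(2K)$, and in any case $w_r\le r\sqrt{2L}$. With (8), this gives $I\le CL^{3/2}$.

If $b_k(x)\ge(K+1)\rho_k$, then (a) shows that $x$ is at distance at least $\rho_k$ from $\mathcal D_n$. Thus, for $1\le k\le L$,
$$b_k(x)\ge(K+1)\rho_k\quad\Longrightarrow\quad I\le Ck^{3/2}.\tag{9}$$

Suppose that $b_k(x)\asymp k^{-\beta}$ with $\beta<\alpha$, and put $\nu=1+2(\alpha-\beta)$. For a large constant $M$, the integer $k=\lceil(ML)^{1/\nu}\rceil$ satisfies the condition in (9), and $k\le L$ for large $n$. Therefore $I=O(L^{3/(2\nu)})$, which is the upper bound in (ii).

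Suppose instead that $k^\alpha b_k(x)$ is unbounded, and fix $M\ge1$. For infinitely many $k$, we have $b_k(x)\ge(K+1)\sqrt{2M}\,k^{-\alpha}$. For each large such $k$, choose $n$ with $Mk\le L\le2Mk$. Then (9) gives $I\le C(L/M)^{3/2}$. As $M$ is arbitrary, $\liminf I/L^{3/2}=0$. This is the "only if" part of (i).

**Lower bounds.** Assume that $\|x\|\le A$ and that $b_k(x)\le Ak^{-\beta}$ for all $k\ge1$, where $0\le\beta\le\alpha$. With $\nu=1+2(\alpha-\beta)\ge1$ and a small $\varepsilon>0$, set
$$k=\lfloor(\varepsilon L)^{1/\nu}\rfloor,\qquad\rho=\frac{\rho_k}{4\kappa}.$$
Summing over dyadic blocks gives $\|P_kx\|_*^2\le CA^2k^\nu\le CA^2\varepsilon L$. We also have $b_k(x)\le A\sqrt\varepsilon\,\rho_k$ and $k\le\varepsilon L$. For $\varepsilon$ small enough in terms of $A$, and for all large $n$, it follows that
$$\|P_kx\|_*\le\sqrt L/4,\qquad b_k(x)\le\rho,\qquad KL^{-\alpha}\le\rho/2.$$

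Let $\theta$ be a unit vector of $E_k$. Then $\|\rho\theta\|_*\le\sqrt L/4$, so (d) provides a sample point $y$ within distance $\rho/2$ of $P_kx+\rho\theta$. This point satisfies
$$\|y-x\|\le3\rho\qquad\text{and}\qquad\langle\theta,y-P_kx\rangle\ge\rho/2.$$
Take for $\theta$ the direction of a standard normal vector $Z$ of $E_k$. Since a projection does not increase the width, by (G3),
$$w_{3\rho}\ge\frac\rho2\,\mathbb E\|Z\|\ge c\rho\sqrt k.$$
Hence $I\ge w_{3\rho}^3/(3(3\rho)^3)\ge ck^{3/2}$, which is of order $L^{3/(2\nu)}$. For $\beta<\alpha$ this is the lower bound in (ii). For $\beta=\alpha$ it is the "if" part of (i). $\square$

## A Auxiliary results

The following facts are standard; see Ledoux and Talagrand (1991), Boucheron et al. (2013) and Vershynin (2018). All sets are finite and nonempty.

**(G1) Gaussian concentration.** If $f$ is $b$-Lipschitz and $t\ge 0$, then
$$\mathbb P(f(g)-\mathbb Ef(g)\ge t)\le e^{-t^2/(2b^2)},$$
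and likewise for $-f$. In particular, $\|f(g)-\mathbb Ef(g)\|_8\le Cb$. The same holds for a Lipschitz function of a sequence of independent standard normal variables.

**(G2) Elementary bounds.** The width is monotone and translation invariant, and $w(T)\ge\operatorname{diam}(T)/\sqrt{2\pi}$. If $T$ lies in a ball of radius $r$ and has affine dimension at most $d$, then
$$w(T)\le r\min\big(\sqrt d,\sqrt{2\log|T|}\big).$$
Moreover, $w(T\cup\{x\})\le w(T)+\operatorname{dist}(x,T)$, and $w(T\cup T')\le w(T)+w(T')$ whenever $T\cap T'\ne\emptyset$.

**(G3) Sudakov and Sudakov–Fernique inequalities.** If the points of $T$ are at mutual distance at least $\delta$, then $w(T)\ge c\,\delta\sqrt{\log|T|}$. If $F$ is a $b$-Lipschitz map from $T$ to a Hilbert space, then $w(F(T))\le b\,w(T)$.

**(G4) Symmetrization and contraction.** If $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz and $g_1,\dots,g_m$ are independent copies of $g$, then
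$$\mathbb E\max_{y\in T}\sum_{i=1}^m\big(\mathbb E\varphi(\langle g,y\rangle)-\varphi(\langle g_i,y\rangle)\big)\le2\sqrt m\,w(T).$$

**Lemma 14.** *If $S$ has at least two points, then $\mathbb E[R_S(g)^{-1/2}]\le Cw(S)^{-1/2}$.*

*Proof.* Let $u=w(S)$ and $\Delta=\operatorname{diam}(S)$. The function $R_S(g)=\max_{y,z\in S}\langle g,y-z\rangle$ is $\Delta$-Lipschitz with mean $2u$, so $\mathbb P(R_S<u)\le e^{-u^2/(2\Delta^2)}$. Also $R_S\ge\Delta|\xi|$ for a standard normal variable $\xi$. By Hölder's inequality,
$$\mathbb E R_S^{-1/2}\le u^{-1/2}+\Delta^{-1/2}\big(\mathbb E|\xi|^{-3/4}\big)^{2/3}e^{-u^2/(6\Delta^2)}\le Cu^{-1/2}.\qquad\square$$
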